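# QUANTILE-CONSTRAINED REINFORCEMENT LEARNING WITHOUT ANTI-CONCENTRATION ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower-quantile constraint limits the probability that the discounted return ends at or below a threshold. Recent infinite-horizon guarantees for optimizing under this constraint assume that the return does not concentrate near the threshold, that the critic is accurate, and that the learning dynamics are globally stable. We remove all three assumptions, using only conditions on the policy class. Our main result applies to every Markov decision process with bounded rewards. Outside a set of thresholds of Hausdorff dimension zero, the time needed to decide whether a violation occurs has a geometric tail, uniformly over the policy class. This holds even though the policy observes the threshold and may steer toward it. The description of the exceptional set is sharp. At every other threshold we obtain tighter risk-gradient error bounds and, for analytic policies, an analytic violation probability. We then give an actor–multiplier method that, with an arbitrary critic and at all but finitely many risk levels, converges almost surely to an exact KKT point and is eventually feasible.

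## 1 INTRODUCTION

A treatment plan or a trading strategy is judged by its bad outcomes as well as by its average (Basak and Shapiro, 2001; Fang et al., 2023). In reinforcement learning (RL), with discounted return $G^\pi$, this leads to the problem

$$\max_\pi\ \mathbb E[G^\pi]\qquad\text{subject to}\qquad \Pr(G^\pi\le q)\le\alpha ,$$

which is the probability form of a constraint on the lower $\alpha$-quantile. Anonymous (2027), henceforth DCA, attacks it by distributional credit assignment. DCA's Theorem 1 bounds the error of a risk-gradient estimator, and its Theorem 2 proves convergence of a three-time-scale algorithm. These results rest on three assumptions that a learner cannot readily check.

1. **Threshold mass.** Partial returns must put polynomially little mass near $q$. For a fixed return law, most thresholds have little mass nearby. Here, however, the policy observes how much return it still needs, so each threshold has its own return law. A policy may concentrate the return at $q$ for every $q$ in an interval.
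2. **Critic accuracy.** Differences of violation probabilities must be estimated within some $\delta$. The limiting policy is then stationary only up to an error proportional to $\delta$.
3. **Stability.** The critic and actor must have unique, globally attracting equilibria, and risk must respond monotonically to the multiplier. This excludes actor dynamics with two local attractors.

We replace these assumptions by two conditions on the policy class. Both hold for Gaussian and softmax policies built from tanh networks with bounded inputs and weights. We make four contributions.

- In every environment, the geometric decay that DCA derives from its first assumption holds automatically, outside a set of thresholds of Hausdorff dimension zero (Theorem 1).
- At these thresholds, DCA's error bounds hold with smaller constants. The worst-case variance bound becomes linear rather than quadratic in the effective horizon (Theorem 2).
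- A modified algorithm converges to an exact KKT point with none of the three assumptions. With one uniformly random candidate per stage, its limit is globally optimal in the policy class (Theorem 3).
- Examples show that any set of dimension zero can be exceptional, that the risk gradient can fail to exist at an exceptional threshold, and that the linear variance bound is optimal.

The main idea is that a smooth stochastic policy cannot reliably distinguish two nearby targets. This leaves very few targets that it can track for a long time.

## 2 RELATED WORK

We draw on three areas: chance-constrained RL, the regularity of discounted sums, and feasible methods for policy optimization.

**Chance-constrained RL.** Existing analyses handle the discontinuous violation event in different ways.

- Chow et al. (2018) augment the state with a remaining budget and use a terminal penalty. Chen et al. (2024) differentiate the probability of staying safe during a finite episode.
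- Lu and Yi (2026) truncate and round the discounted event in a finite MDP. From a feasible start, their policy-gradient method reaches expected KKT residual $\epsilon$ for the rounded, tightened problem with $\widetilde O(\epsilon^{-3})$ transitions.
- DCA, the closest work, keeps the exact infinite-horizon event and assumes anti-concentration.

We keep the exact event and prove the required decay.

**Regularity of discounted sums.** For a fixed measure, the points of lower local dimension zero form a set of Hausdorff dimension zero (Falconer, 1997). This gives the dimension claim of Theorem 1 for a single policy that ignores the threshold, but it does not apply when the measure changes with $q$. Cipriano (2016) studies smooth parameter dependence of stationary measures acting on regular test functions. Tracking a return target also resembles stabilizing an unstable linear system over a noisy channel (Sahai and Mitter, 2006; Matveev and Savkin, 2007). That analogy motivated our two-point argument. The counting step uses the lemma of Pliss (1972).

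**Gradient estimation and feasible methods.** The components of our algorithm are known. Stopped likelihood-ratio gradients appear in Glynn and L'Ecuyer (1995). Our risk surrogate has the doubly robust form of Jiang and Li (2016), which Huang et al. (2022) apply to return distributions and Huang and Jiang (2020) differentiate. Our update is an inexact moving-balls step (Auslender et al., 2010), whose exact version Bolte and Pauwels (2016) analyze through the Łojasiewicz inequality. Random candidates are a standard globalization device (Solis and Wets, 1981). Theorem 1 is what makes these tools applicable to the exact constraint.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Consider an MDP with standard Borel state and action spaces, discount $\gamma\in(0,1)$, and rewards $|R_t|\le r_{\max}$. Its initial law and dynamics do not depend on $q$. Following DCA, put

$$R_\star=\frac{r_{\max}}{1-\gamma},\qquad P_t=\sum_{j<t}\gamma^jR_j,\qquad G=\lim_tP_t,\qquad B_t=\frac{q-P_t}{\gamma^t},\qquad X_t=(S_t,B_t).$$

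We call $B_t$ the budget. Actions have density $\pi_\theta(\cdot\mid X_t)$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Let $\mathcal F_t$ be the history before $A_t$ is drawn, and let $s_t=\nabla_\theta\log\pi_\theta(A_t\mid X_t)$.

We retain DCA's standing conditions throughout. Supports do not depend on $\theta$. For bounded $\mathcal F_T$-measurable $f$, the map $\theta\mapsto\mathbb Ef$ is $C^1$ with gradient $\mathbb E[f\sum_{t<T}s_t]$. Finally, for all $\theta$ and $q$,

$$\mathbb E[s_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|s_t\|^2\mid\mathcal F_t]\le C_s^2. \tag{1}$$

Write $Y=\mathbf 1\{G\le q\}$, $J(\theta)=\mathbb EG$ and $p(\theta)=\mathbb EY$. The problem is

$$\max_{\theta\in\Theta}J(\theta)\qquad\text{subject to}\qquad p(\theta)\le\alpha. \tag{2}$$

With $\mathcal L=J-\lambda(p-\alpha)$ and Euclidean projection $\Pi_\Theta$, define

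$$\operatorname{Res}(\theta,\lambda)=\|\theta-\Pi_\Theta[\theta+\nabla_\theta\mathcal L(\theta,\lambda)]\|+\lambda|p(\theta)-\alpha|.$$

A feasible $\theta$ and a multiplier $\lambda\ge0$ form a KKT pair exactly when this residual vanishes.

### 3.2 CUMULATIVE CREDIT ASSIGNMENT

The intervals $[P_t-\gamma^tR_\star,P_t+\gamma^tR_\star]$ are nested and contain $G$. Define the *decision time*

$$\tau=\inf\{t:|B_t|>R_\star\},\qquad\text{so that}\qquad\{\tau>t\}=\{|P_t-q|\le\gamma^tR_\star\}.$$

If $\tau<\infty$, then $Y=\mathbf 1\{B_\tau>R_\star\}$, so a finite rollout reveals the infinite-horizon outcome.

Let $F(x,a)$ be the conditional violation probability given $(X_t,A_t)=(x,a)$, and let $\widehat F(x,a)\in[0,1]$ be a critic. The risk advantage is $A_{p,t}=F(X_t,A_t)-\mathbb E[F(X_t,A_t)\mid\mathcal F_t]$. For $t<\tau$, let $\widehat F_t$ average $\widehat F(X_t,\cdot)$ over $M$ independent auxiliary policy actions. DCA's direct estimator $\widehat g_{\rm dir}$ averages $\sum_{t<\tau}(\widehat F(X_t,A_t)-\widehat F_t)s_t$ over $L$ trajectories. Later terms vanish for its critics.

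DCA's implementation weights the transition credit $\widehat F_{t+1}-\widehat F_t$ by a one-step policy ratio. We use the cumulative ratio instead. Freeze the critic, sample under $\theta$, set $\widehat F_\tau=Y$, and put $\Lambda_t(z)=\prod_{j<t}\pi_z(A_j\mid X_j)/\pi_\theta(A_j\mid X_j)$. Draw an independent time $\tau_r$ with $\Pr(\tau_r\ge t)=\gamma^t$. A rollout of length $\max(\tau,\tau_r+1)$ yields

$$f_p(z)=\widehat F_0+\sum_{t<\tau}\Lambda_{t+1}(z)(\widehat F_{t+1}-\widehat F_t),\qquad f_r(z)=\sum_{t\le\tau_r}\Lambda_{t+1}(z)R_t. \tag{3}$$

Summation by parts gives

$$f_p(z)=Y\Lambda_\tau(z)-\sum_{t<\tau}\widehat F_t\{\Lambda_{t+1}(z)-\Lambda_t(z)\}. \tag{4}$$

Thus the critic enters only through terms of mean zero. We write $\widehat p,\widehat J$ for the batch averages of $f_p,f_r$, and $\widehat g_p,\widehat g_r$ for their gradients.

### 3.3 RISK ESTIMATION AND POLICY OPTIMIZATION

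Fix a distribution $\mu$ on $\Theta$, such as the uniform law or a point mass at a known safe policy. The algorithm maintains a parameter $\theta$ and runs in stages $k=1,2,\ldots$, with $\zeta_k=2^{-k}$ and $a_k=k^{-2}$.

**Step 1: Estimate return and risk.** Draw a batch at the current parameter. Whenever estimates are needed at some point during the stage, use the first batch of the stage that was sampled within distance $1/k$ of that point. If there is none, draw a new batch there. The $i$th batch has $i^2k^44^k$ trajectories. The critic may be refitted in any way between batches.

**Step 2: Test one candidate.** Draw $\vartheta_k\sim\mu$ independently. Replace $\theta$ by $\vartheta_k$ if $\widehat p(\vartheta_k)\le\alpha-\zeta_k$ and at least one of the following holds:

$$\widehat p(\theta)>\alpha-\zeta_k,\qquad \widehat J(\vartheta_k)>\widehat J(\theta)+1/k.$$

**Step 3: Update the policy and multiplier.** With all estimates evaluated at $\theta$, define

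$$\theta^+(\lambda)=\Pi_\Theta\Big[\theta+a_k\frac{\widehat g_r-\lambda\widehat g_p}{1+\lambda}\Big],\qquad v(\lambda)=\frac{\theta^+(\lambda)-\theta}{a_k},\qquad h(v)=\langle\widehat g_p,v\rangle+\tfrac12\|v\|^2.$$

Choose the least $\lambda\in[0,k]$ satisfying

$$a_kh(v(\lambda))\le(\alpha-\zeta_k-\widehat p(\theta))_+. \tag{5}$$

If there is none, or if $\widehat p(\theta)>\alpha$, take $\lambda=k$. If $\|\theta^+(\lambda)-\theta\|\le\zeta_k$, or if $4^k$ moves have been made, end the stage and record $(\theta_k,\lambda_k)=(\theta,\lambda)$. Otherwise move to $\theta^+(\lambda)$ and repeat Step 3.

## 4 THEORETICAL ANALYSIS

We begin with the tail of the decision time, and then derive its consequences for estimation and convergence. The proofs are in Appendices A–C. Our assumptions are lettered to distinguish them from DCA's.

### 4.1 PROBABILITY MASS NEAR THE THRESHOLD

**Assumption A (Continuity in the budget).** There are $C_b,\kappa>0$ such that, for all $\theta\in\Theta$, all $s$, and all $b,b'\in[-R_\star,R_\star]$,

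$$\mathrm{KL}\big(\pi_\theta(\cdot\mid s,b)\,\|\,\pi_\theta(\cdot\mid s,b')\big)\le C_b|b-b'|^\kappa.$$

This holds for softmax policies whose logits are uniformly Lipschitz in $b$. It also holds for Gaussian policies with uniformly Lipschitz means and budget-independent variances bounded below.

**Theorem 1 (Geometric decision times).** *Suppose Assumption A holds. Let*

$$u_t(q)=\sup_{\theta\in\Theta}\Pr\nolimits_{\theta,q}(\tau>t),\qquad \mathcal E=\{q:\limsup_tu_t(q)^{1/t}=1\}.$$

*For every MDP, $\mathcal E$ has Hausdorff dimension zero. For each $q\notin\mathcal E$ there are $C<\infty$ and $\rho<1$ with*

$$\sup_{\theta\in\Theta}\Pr\nolimits_{\theta,q}\big(|P_t-q|\le\gamma^tR_\star\big)\le C\rho^t\qquad(t\ge0). \tag{6}$$

*Moreover, $\int u_t(q)\,dq\le C_0\rho_0^t$, where $C_0<\infty$ and $\rho_0<1$ depend only on $\gamma,r_{\max},C_s,C_b,\kappa,d$ and $\operatorname{diam}\Theta$.*

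DCA uses its Assumption 1 only to obtain a bound of the form (6), its equation (27). A set of dimension zero has Lebesgue measure zero. Hence an arbitrarily small random perturbation of $q$ with a density makes (6) hold almost surely.

### 4.2 ERROR BOUNDS FOR RISK-GRADIENT ESTIMATION

Put $K=\mathbb E\tau$ and $H=\sum_{t\ge0}\sqrt{\Pr(\tau>t)}$. For $q\notin\mathcal E$, both are bounded on $\Theta$.

**Theorem 2 (MSE of risk-gradient estimation).** *Suppose Assumption A holds and $q\notin\mathcal E$. Then $p$ is continuously differentiable on $\Theta$, and*

$$\nabla p=\mathbb E\sum_{t<\tau}A_{p,t}s_t,\qquad \sigma_p^2:=\mathbb E\Big\|\sum_{t<\tau}A_{p,t}s_t-\nabla p\Big\|^2\le4C_s^2K.$$

*(a) Suppose that $\widehat F(x,\cdot)-F(x,\cdot)$ varies by at most $\delta$ over the policy's support at each visited $x$, and that the critic is frozen before the auxiliary actions are drawn. Then*

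$$\mathbb E\|\widehat g_{\rm dir}-\nabla p\|^2\le\frac{2\sigma_p^2}{L}+2C_s^2H^2\delta^2+\frac{C_s^2K}{4LM},\qquad \|\mathbb E\widehat g_{\rm dir}-\nabla p\|\le C_sK\delta.$$

*(b) For any critic frozen before a batch is drawn at $\theta$, the estimator $\widehat g_p(\theta)$ is unbiased and has MSE at most $C_s^2K/L$.*

When DCA's Assumption 1 holds, its constants satisfy $K\le K_\nu$ and $K\le H\le H_\nu$. Part (a) therefore implies its bounds, and $4C_s^2K$ replaces its estimate $\sigma_p^2\le C_s^2H_\nu^2$. DCA's convergence proof uses Assumption 1 only through the gradient representation and the bias bound. So under Assumption A its Theorem 2 also holds, for its own algorithm, at every $q\notin\mathcal E$ without Assumption 1.

### 4.3 CONVERGENCE AND CONSTRAINT SATISFACTION

To remove the stability assumption as well, we use analytic policies.

**Assumption B (Analytic parameterization).** $\Theta$ is semialgebraic, for example a box. For every $c>1$ there is $r>0$ such that, for all $\theta\in\Theta$, all $x$, and all $a$ in the support, $z\mapsto\pi_z(a\mid x)$ extends holomorphically to $\{z\in\mathbb C^d:\|z-\theta\|<r\}$, and on this ball

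$$\mathbb E_{a\sim\pi_\theta(\cdot\mid x)}\big|\pi_z(a\mid x)/\pi_\theta(a\mid x)\big|^4\le c.$$

Consider a Gaussian or softmax policy given by a tanh network with bounded inputs. Its output is holomorphic and uniformly continuous on a complex neighborhood of $\Theta$. The fourth moment above is continuous in the output and equals one at $z=\theta$, so Assumption B holds. This covers the architecture of DCA's synthetic experiments once the parameters lie in a box and the inputs are clipped.

**Proposition 1 (Analyticity and uniform estimation).** *Suppose Assumptions A and B hold and $q\notin\mathcal E$. Then $p$ and $J$ extend to real-analytic functions near $\Theta$. There are $r_0,C>0$ such that, for every critic and every batch of $L$ trajectories drawn at $\theta\in\Theta$,*

$$\mathbb E\sup_{z\in\Theta,\ \|z-\theta\|\le r_0}\Big(|\widehat p-p|^2+|\widehat J-J|^2+\|\widehat g_p-\nabla p\|^2+\|\widehat g_r-\nabla J\|^2\Big)(z)\le\frac CL.$$

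Let $N_k$ be the number of environment transitions used through stage $k$.

**Theorem 3 (Convergence to an exact KKT point).** *Suppose Assumptions A and B hold and $q\notin\mathcal E$. For all but finitely many $\alpha$, if $\mu\{p<\alpha\}>0$, then the following hold almost surely for every initial parameter and every rule for fitting critics.*

*(i) $p(\theta_k)<\alpha$ for all large $k$. In particular, these policies have lower $\alpha$-quantile at least $q$.*

*(ii) $\theta_k$ converges to some $\theta^*$. The sequence $\lambda_k$ is bounded, and each of its limit points forms a KKT pair with $\theta^*$. If $\theta^*$ is interior, then $\lambda_k\to\lambda^*$ and $\nabla_\theta\mathcal L(\theta^*,\lambda^*)=0$.*

*(iii) $|J(\theta^*)-J(\theta_k)|=O(N_k^{-1/2}\log^2N_k)$ and $\operatorname{Res}(\theta_k,\lambda_k)=O(N_k^{-1/2}\log^4N_k)$.*

*(iv) If $\mu$ has full support, then $\theta^*$ is a global solution of (2).*

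When $\mu$ has full support, the hypothesis $\mu\{p<\alpha\}>0$ is equivalent, at these levels $\alpha$, to feasibility of (2).

Part (iii) corresponds to $\widetilde O(\epsilon^{-2})$ transitions for the exact constraint. Unlike the bound of Lu and Yi (2026), it is asymptotic, with a random burn-in and constants that depend on $q$, $\alpha$, $d$ and the environment. Global optimality comes from the random candidates, and we do not bound the wait for a good one. Part (i) concerns the iterates and not the rejected candidates.

## 5 EXAMPLES

Four examples show the limits of these results. In the last three, $r_{\max}=1$, $\Theta=[-1,1]$, and $A_t\in\{\pm1\}$ has law $\pi_\theta(a)\propto e^{\theta a}$, so $C_s=1$. The state records the history.

**Every set of dimension zero can be exceptional.** Let $D\subset(-R_\star,R_\star)$ have Hausdorff dimension zero. For each $n\ge1$, cover $D$ by nondegenerate intervals $I_{n,i}$ that meet $D$ and satisfy $\sum_i|I_{n,i}|^{1/n}\le2^{-n}$. Choose a law giving mass at least $|I_{n,i}|^{1/n}$ to a point of each $I_{n,i}\cap D$. The environment draws $g$ from this law and pays $(1-\gamma)g$ forever.

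Fix $q\in D$ and put $c=(R_\star-|q|)/2$. For large $n$, take $I_{n,i}\ni q$ and $t$ with $c\gamma^{t+1}<|I_{n,i}|\le c\gamma^t$. If $g\in I_{n,i}$, then $|P_t-q|\le\gamma^t(c+|g|)\le\gamma^tR_\star$. Hence $u_t(q)\ge(c\gamma^{t+1})^{1/n}$. Since $t\to\infty$ with $n$, we obtain $D\subset\mathcal E$.

**Exceptional thresholds must be excluded.** We use a test of power one (Robbins, 1970). Let $T_*$ be the first $t\ge1$ with $\sum_{j<t}A_j>Ct^{3/4}$, where $C$ satisfies $\sum_{t\ge1}e^{-C^2\sqrt t/2}\le1/2$. Pay $0$ before $T_*$ and $1$ from then on. At $q=0$ we have $p(\theta)=\Pr_\theta(T_*=\infty)$. Hoeffding's inequality gives $p(0)\ge1/2$, while the strong law gives $p(\theta)=0$ for $\theta>0$. Thus $p$ is discontinuous although Assumptions A and B hold.

**Total variation cannot replace KL in Assumption A.** Add to the preceding example an independent action coordinate $U_t$, uniform on $[\bar b-\gamma/2,\bar b+\gamma/2]$, where $\bar b$ is the budget clipped to $[-1/2,1/2]$. Pay $U_t$ before $T_*$ and $1$ from then on. This policy is Lipschitz in $b$ in total variation.

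If $|q|\le1/2$, then $|B_t|\le1/2$ for all $t\le T_*$. Hence $G=q$ when $T_*=\infty$, and $G>q$ otherwise. So $p$ is discontinuous in $\theta$ for *every* $q\in[-1/2,1/2]$.

**The order $K/L$ is optimal, even with an exact critic.** Let $S_0=\pm1$ have mean $\beta=\pm1/(4\sqrt L)$, and let $n$ be odd. Pay $0$ before time $n$ and $S_0\operatorname{sign}(\Sigma)$ from then on, where $\Sigma=\sum_{j<n}A_j$. At $q=0$, the difference $\tau-n$ is a constant depending only on $\gamma$, so $n\le K\le2n$ for large $n$.

At $\theta=0$, Hölder's inequality and $\mathbb E\Sigma^4\le3n^2$ give $\mathbb E|\Sigma|\ge\sqrt{n/3}$. The two gradients $-\beta\,\mathbb E|\Sigma|/2$ are therefore $\pm g$ with $g^2\ge n/(192L)$. Both environments have the same conditional return laws. Their $L$-trajectory laws have KL divergence at most $1/6$, and thus total variation at most $1/2$. By Le Cam's two-point bound, every estimator has MSE at least $g^2/2\ge K/(768L)$ in one of them.

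## 6 CONCLUSION

For policies that are Hölder continuous in the budget in the KL sense, the violation event is decided geometrically fast at all thresholds outside a set of dimension zero, in every environment. This removes the anti-concentration assumption from the analysis of distributional credit assignment. For analytic policies, it also yields exact convergence without critic accuracy or stable equilibria. The decay rate produced by our proof can be very close to one, and better constants for structured environments remain to be found.

## A PROOF OF THEOREM 1

There are four steps. We compare the trajectory laws at nearby thresholds, derive a separation property, count the thresholds with slowly decaying tails, and make the count uniform in $\theta$. Write $R=R_\star$. Since $\tau=0$ when $|q|>R$, all thresholds below lie in $[-R,R]$.

**Step 1: Compare nearby thresholds.** Fix $\theta$ and clip the policy's budget input to $[-R,R]$. This leaves the law of $\tau$ unchanged and extends Assumption A to all $b,b'$. Let $\Pr_q$ be the resulting law of states, actions and rewards. Define the enlarged windows

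$$W_t(q)=\{|P_t-q|\le2R\gamma^t\},\qquad m_t(q)=\Pr\nolimits_q(W_t(q))\ge\Pr\nolimits_q(\tau>t).$$

For $j\le n$ we have $|P_n-P_j|\le R(\gamma^j-\gamma^n)$, so

$$|P_j-q|\le R\gamma^j+R\gamma^n\qquad\text{on }W_n(q). \tag{7}$$

In particular, the events $W_t(q)$ decrease in $t$. Also $m_0(q)=1$.

Suppose $|q-q'|\le4R\gamma^{n-1}$. For $j<n$, let $\xi_j$ be the log-ratio of the densities of $A_j$ under $q$ and $q'$ along the same history. Assumption A makes the two laws equivalent on $\mathcal F_n$. The environment kernels cancel, so $d\Pr_q/d\Pr_{q'}=\exp\sum_{j<n}\xi_j$ there.

The two budgets at time $j$ differ by $|q-q'|\gamma^{-j}$. The conditional KL divergence is therefore at most $D_0\gamma^{\kappa(n-j)}$, where $D_0=C_b(4R/\gamma)^\kappa$. By $\log x\le x-1$, the conditional mean of $\xi_j^-$ under $q$ is at most the total variation distance between the two action laws. Pinsker's inequality then gives

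$$\mathbb E_q[\xi_j^+\mid\mathcal F_j]\le C_1e^{-2\chi(n-j)},\qquad C_1=D_0+\sqrt{D_0},\quad\chi=\frac\kappa4\log\frac1\gamma. \tag{8}$$

Put $C_2=C_1/(e^\chi-1)$. Choose an integer $w$ with $\gamma^{w-1}\le1/5$, and then $\eta\in(0,\chi]$ with

$$e^{\eta w}-1<e^{-C_2}. \tag{9}$$

These constants depend neither on $\theta$ nor on the dynamics.

**Step 2: Separation at calm times.** Call $n\ge1$ *calm for $q$* if

$$m_j(q)\le e^{\eta(n-j)}m_n(q)\qquad\text{for all }0\le j<n.$$

Taking $j=0$ shows that $m_n(q)>0$ in this case. We claim that if $n$ is calm for both $q$ and $q'$, then

$$|q-q'|\le4R\gamma^{n-1}\quad\Longrightarrow\quad|q-q'|\le4R\gamma^n. \tag{10}$$

Suppose instead that $4R\gamma^n<|q-q'|\le4R\gamma^{n-1}$. Label the thresholds so that $m_n(q)\ge m_n(q')$. Since $W_n(q)\subset W_j(q)\in\mathcal F_j$, inequality (8) and calmness for $q$ give

$$\mathbb E_q\Big[\sum_{j<n}\xi_j^+\,\Big|\,W_n(q)\Big]\le\sum_{j<n}\frac{m_j(q)}{m_n(q)}C_1e^{-2\chi(n-j)}\le C_2.$$

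Changing measure and applying Jensen's inequality, we obtain

$$\Pr\nolimits_{q'}(W_n(q))\ge e^{-C_2}m_n(q). \tag{11}$$

Now put $j=\max(n-w,0)$. Then $W_n(q)\subset W_j(q')$. This is trivial if $j=0$. Otherwise (7) gives $|P_j-q'|\le R\gamma^j+5R\gamma^{n-1}\le2R\gamma^j$ on $W_n(q)$. Moreover, $W_n(q)$ and $W_n(q')$ are disjoint because $|q-q'|>4R\gamma^n$. Calmness for $q'$ therefore yields

$$\Pr\nolimits_{q'}(W_n(q))\le m_j(q')-m_n(q')\le(e^{\eta w}-1)m_n(q')\le(e^{\eta w}-1)m_n(q).$$

Together with (11), this contradicts (9). Hence (10) holds.

**Step 3: Count thresholds with slow decay.** Fix $0<\epsilon<\eta$ and $T\ge1$, and put $x=\epsilon/\eta$. Suppose $m_T(q)\ge e^{-\epsilon T}$. For $n\le T$, let $y_n=-\log m_n(q)-\eta n$. Then $y_0=0$ and $y_n\ge y_{n-1}-\eta$. Time $n$ is calm exactly when $y_n\le\min_{j<n}y_j$.

The running minimum of $y_n$ thus decreases only at calm times, and by at most $\eta$ each time. Since $y_T\le-(\eta-\epsilon)T$, at most $xT$ times in $\{1,\ldots,T\}$ are not calm. This is Pliss's argument.

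Group these thresholds by their set $I$ of non-calm times. Each group starts as one piece of diameter at most $4R$. We refine it so that after step $n$ all pieces have diameter at most $4R\gamma^n$. If $n\in I$, split each piece into at most $\lceil1/\gamma\rceil$ pieces. If $n\notin I$, then (10) shows that no splitting is needed.

Consequently, $\{q:m_T(q)\ge e^{-\epsilon T}\}$ is covered by at most

$$\sum_{i\le xT}\binom Ti\lceil1/\gamma\rceil^i\le\big(e\lceil1/\gamma\rceil/x\big)^{xT}$$

intervals of length $4R\gamma^T$.

**Step 4: Make the count uniform.** By (1) and convexity of $\Theta$, the map $\theta\mapsto\Pr_{\theta,q}(\tau>T)$ is $C_s\sqrt T$-Lipschitz. Take a net of $\Theta$ with mesh $e^{-\epsilon T}/(C_s\sqrt T)$ and at most $CT^{d/2}e^{d\epsilon T}$ points. If $u_T(q)>2e^{-\epsilon T}$, then $m_T(q)\ge e^{-\epsilon T}$ at some net point. Hence $\mathcal B_T=\{q:u_T(q)>2e^{-\epsilon T}\}$ is covered by at most $CT^{d/2}e^{T\varphi(\epsilon)}$ intervals of length $4R\gamma^T$, where

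$$\varphi(\epsilon)=d\epsilon+\frac\epsilon\eta\log\frac{e\lceil1/\gamma\rceil\eta}{\epsilon}\longrightarrow0\qquad(\epsilon\downarrow0).$$

Every point of $\mathcal E$ lies in infinitely many $\mathcal B_T$. For $s>\varphi(\epsilon)/\log(1/\gamma)$, the series $\sum_TT^{d/2}e^{T\varphi(\epsilon)}(4R\gamma^T)^s$ converges. Its tails show that $\mathcal E$ has zero $s$-dimensional Hausdorff measure. Letting $\epsilon\downarrow0$ gives dimension zero. The bound (6) follows from the definition of $\mathcal E$.

Finally, fix $\epsilon$ with $\varphi(\epsilon)<\log(1/\gamma)$. Then

$$\int u_T(q)\,dq\le4Re^{-\epsilon T}+4RCT^{d/2}(\gamma e^{\varphi(\epsilon)})^T,$$

which proves the last assertion. ∎

## B PROOF OF THEOREM 2

**Step 1: The gradient.** Let $Z=\sum_{t<\tau}s_t$. Since $\{\tau>t\}\in\mathcal F_t$, condition (1) gives

$$\mathbb E\|Z\|^2\le C_s^2K,\qquad\mathbb E\sum_{t<\tau}\|s_t\|\le C_sK,\qquad\Big\|\sum_{t<\tau}\|s_t\|\Big\|_{L^2}\le C_sH. \tag{12}$$

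The function $p_T=\mathbb E[Y\mathbf 1\{\tau\le T\}]$ is $C^1$. Its gradient is $\mathbb E[Y\mathbf 1\{\tau\le T\}Z]$, because $Y$ is known at time $\tau$ and later scores are centered. This differs from $\mathbb E[YZ]$ by at most $C_s\sqrt{K\Pr(\tau>T)}$.

By (6), $p_T\to p$ and $\nabla p_T\to\mathbb E[YZ]$ uniformly on $\Theta$. Thus $p$ is $C^1$ with $\nabla p=\mathbb E[YZ]$. The series converges absolutely by (12). Conditioning its $t$th term on $(\mathcal F_t,A_t)$ and subtracting the policy average replaces $Y$ by $A_{p,t}$.

**Step 2: The variance.** Refine the filtration by setting $\mathcal G_{2t}=\mathcal F_t$ and $\mathcal G_{2t+1}=\sigma(\mathcal F_t,A_t)$. Consider the martingales $V_i=\mathbb E[Y\mid\mathcal G_i]-\frac12$ and $Z_i=\mathbb E[Z\mid\mathcal G_i]$. Only the odd increments of $Z_i$ are nonzero, and $\Delta V_{2t+1}=A_{p,t}$. Hence $\sum_{t<\tau}A_{p,t}s_t$ is the almost sure limit of

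$$\sum_{i\le n}\Delta V_i\Delta Z_i=V_nZ_n-\sum_{i\le n}V_{i-1}\Delta Z_i-\sum_{i\le n}Z_{i-1}\Delta V_i.$$

Since $|V_i|\le\frac12$, each of the first two terms has $L^2$ norm at most $C_s\sqrt K/2$. For the third, put $Z_j^*=\max_{i\le j}\|Z_i\|^2$ and note that $\mathbb E[\sum_{i>j}(\Delta V_i)^2\mid\mathcal G_j]\le\frac14$. Orthogonality and Doob's inequality bound its second moment by

$$\mathbb E\sum_iZ_{i-1}^*(\Delta V_i)^2=\sum_{j\ge1}\mathbb E\Big[(Z_j^*-Z_{j-1}^*)\sum_{i>j}(\Delta V_i)^2\Big]\le\tfrac14\mathbb EZ_\infty^*\le C_s^2K.$$

The triangle inequality and Fatou's lemma give $\sigma_p^2\le4C_s^2K$.

**Step 3: The estimators.** For (a), we use DCA's decomposition into trajectory, critic and auxiliary-action errors.

- The trajectory error is centered and has second moment $\sigma_p^2/L$.
- The critic error has norm at most $\delta$ times the batch average of $\sum_{t<\tau}\|s_t\|$. By (12), its $L^1$ and $L^2$ norms are at most $C_sK\delta$ and $C_sH\delta$.
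- Given the batch and critic, the auxiliary-action error is a sum of independent centered terms. Each action average has variance at most $1/(4M)$, so this error has second moment at most $C_s^2K/(4LM)$ and is orthogonal to the other two.

Combining these bounds proves (a).

For (b), identity (4) gives

$$\nabla f_p(\theta)=\sum_{t<\tau}(Y-\widehat F_t)s_t=(Y-\tfrac12)Z+\sum_{t<\tau}(\tfrac12-\widehat F_t)s_t.$$

Include the auxiliary actions at time $t$ in $\mathcal F_t$. The last sum is then a centered martingale transform, so the mean is $\nabla p$. Each of the two terms has $L^2$ norm at most $C_s\sqrt K/2$. Averaging $L$ independent copies proves (b). ∎

## C PROOFS OF THE CONVERGENCE RESULTS

### C.1 PROOF OF PROPOSITION 1

Take $\rho\in[\gamma,1)$ in (6) and $c>1$ with $c\rho<1$. Let $r$ be the radius from Assumption B, and let $\mathbb B_r$ be the complex ball of that radius about $\theta$. Iterated conditioning gives $\mathbb E|\Lambda_t(z)|^4\le c^t$ on $\mathbb B_r$. By Cauchy–Schwarz,

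$$\|\Lambda_{t+1}(z)\mathbf 1\{\tau>t\}\|_{L^2}\le c^{(t+1)/4}(C\rho^t)^{1/4}.$$

The same bound holds with $\Lambda_t$ in place of $\Lambda_{t+1}$, and with $\{\tau_r\ge t\}$ in place of $\{\tau>t\}$. These bounds are summable. Hence $\mathbb E|f(z)|^2$ is bounded for $f\in\{f_p,f_r\}$, uniformly in $z$, $\theta$ and the critic.

Each $f$ is almost surely a finite sum of holomorphic functions. For any holomorphic $g$ and $r'<r$, the mean-value property and Cauchy's estimates give

$$\sup_{\mathbb B_{r'}}\big(|g|^2+\|\nabla g\|^2\big)\le C(r,r',d)\int_{\mathbb B_r}|g|^2. \tag{13}$$

Thus $f$ has integrable local suprema, and $\mathbb Ef$ is holomorphic.

For $z\in\Theta\cap\mathbb B_r$, a change of measure gives $\mathbb Ef_r(z)=J(z)$ and $\mathbb E[Y\Lambda_\tau(z)]=\Pr_z(Y=1,\tau<\infty)=p(z)$. The remaining terms in (4) are centered and absolutely summable in $L^1$, so $\mathbb Ef_p(z)=p(z)$. Since $\Theta$ is convex with nonempty interior, the identity theorem glues these local extensions on a neighborhood of $\Theta$.

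Finally, apply (13) with $r'=r/2$ to the batch average minus its mean, whose pointwise second moment is $O(1/L)$. This gives the stated bound with $r_0=r/3$. ∎

### C.2 PROOF OF THEOREM 3

We use Theorem 3.1 of Bolte et al. (2007). It states that a subanalytic function $f$ with closed domain, continuous on that domain, satisfies $|f-f(x_0)|^\omega\le C\operatorname{dist}(0,\partial f)$ near each critical point $x_0$, for some $\omega\in[0,1)$.

Let $D$ be compact, convex and semialgebraic, with normal cone $N_D$, and let $f$ be analytic near $D$. Apply the theorem to $f$ plus the convex indicator of $D$, whose subdifferential is $\nabla f+N_D$. Near a noncritical point, the distance is bounded below. A finite cover of $\{f=y\}\cap D$ therefore gives, for each $y\in\mathbb R$, constants $\omega\in(0,1)$ and $C,c>0$ such that

$$|f(x)-y|^\omega\le C\operatorname{dist}(-\nabla f(x),N_D(x))\qquad\text{if }x\in D,\ |f(x)-y|\le c. \tag{14}$$

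The proof has five steps. Constants denoted by $C$ do not depend on $k$. By Proposition 1, $p$ and $J$ have bounded first and second derivatives on $\Theta$.

**Step 1: Risk levels and estimation errors.** Call $p(\theta)$ a critical value if $-\nabla p(\theta)\in N_\Theta(\theta)$. By (14), the critical values have no accumulation point in $[0,1]$, so there are finitely many. Assume $\alpha$ is not one of them. Every point with $p=\alpha$ then has a descent direction within $\Theta$, so every feasible point is a limit of strictly feasible points. Continuity and compactness also give $c_0>0$ such that

$$\min_{y\in\Theta-\theta}\big\{\langle\nabla p(\theta),y\rangle+\tfrac12\|y\|^2\big\}\le-2c_0\qquad\text{if }|p(\theta)-\alpha|\le c_0. \tag{15}$$

Put $\varepsilon_k=\zeta_k/k$ and take $k\ge1/r_0$. Condition on the past when batch $i$ of stage $k$ is drawn. By Proposition 1, the probability that one of its four estimates errs by more than $\varepsilon_k$ anywhere within distance $1/k$ is at most $C/(i^2k^2)$. Rollout lengths have uniformly bounded second moments. By Chebyshev's inequality, a bound of the same form holds for the probability that the batch's average length exceeds a suitable constant.

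By Borel–Cantelli, almost surely neither event occurs in any batch of any late stage. Almost surely, the candidates also visit each relatively open set of positive $\mu$-measure infinitely often. We work on this event and take $k$ large.

**Step 2: A single update.** Call $\theta$ *$k$-safe* if $p(\theta)\le\alpha-\zeta_k+\varepsilon_k$. Let $\theta$ be $k$-safe, so that $\widehat p(\theta)\le\alpha$. The vector $v(\lambda)$ is bounded uniformly in $\lambda$ and $k$, and it maximizes

$$\langle\widehat g_r,v\rangle-\tfrac12\|v\|^2-\lambda h(v)\qquad\text{over }(\Theta-\theta)/a_k\supset\Theta-\theta. \tag{16}$$

If $p(\theta)<\alpha-c_0$, then $\lambda=0$ satisfies (5). Otherwise (15) supplies $y\in\Theta-\theta$ with $h(y)\le-c_0$. Comparing $v(\lambda)$ with $y$ in (16) gives

$$\lambda h(v(\lambda))\le-\lambda c_0+\tfrac12\|\widehat g_r-y\|^2.$$

Hence (5) holds at a constant $\bar\lambda\ge1$. In either case, the chosen $\lambda$ is at most $\bar\lambda$ and satisfies (5). By continuity and minimality, equality holds if $\lambda>0$.

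Write $v=v(\lambda)$. We have just shown that $\lambda h(v)\ge0$. Comparing with $0$ in (16) gives $\langle\widehat g_r,v\rangle\ge\|v\|^2/2$. If the move is made, then $\|v\|>k^2\zeta_k=k^3\varepsilon_k$. Taylor's formula yields

$$J(\theta^+)-J(\theta)\ge a_k\big(\tfrac12\|v\|^2-\varepsilon_k\|v\|-Ca_k\|v\|^2\big)\ge\tfrac14k^2\zeta_k\|\theta^+-\theta\|. \tag{17}$$

For the risk, it yields

$$p(\theta^+)\le p(\theta)+a_k\big(\langle\widehat g_p,v\rangle+\varepsilon_k\|v\|+Ca_k\|v\|^2\big)\le p(\theta)+a_kh(v).$$

By (5), the last expression is at most $\max\{p(\theta),\alpha-\zeta_k+\varepsilon_k\}$. So $\theta^+$ is again $k$-safe.

Each move gains at least $k^2\zeta_k^2/4$, and $|J|\le R_\star$. Fewer than $4^k$ moves are therefore made, and the stage ends because the proposed move has length at most $\zeta_k$.

**Step 3: Eventual feasibility.** For some $c>0$, infinitely many candidates satisfy $p(\vartheta_k)<\alpha-c$. At any late stage of this kind, the parameter retained after the candidate test has $\widehat p\le\alpha-\zeta_k$, so it is $k$-safe. By Step 2, $\theta_k$ is $k$-safe too.

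At the next stage, its estimated risk is at most $\alpha-\zeta_k+\varepsilon_k+\varepsilon_{k+1}\le\alpha-\zeta_{k+1}$. It is thus $(k+1)$-safe. It can be replaced only by a $(k+1)$-safe candidate whose true return is higher by at least $1/(k+1)-2\varepsilon_{k+1}>0$. Induction proves (i). It also shows that $J$ is eventually nondecreasing along the whole path, with some limit $J_\infty$.

**Step 4: Convergence of the iterates.** Let $\theta_k^+$ be the final, unexecuted proposal of stage $k$, and let $v_k=(\theta_k^+-\theta_k)/a_k$. Then $\|\theta_k^+-\theta_k\|\le\zeta_k$ and $\|v_k\|\le k^2\zeta_k$. If $\lambda_k>0$, equality in (5) and $a_kh(v_k)\le C\zeta_k$ give $0<\alpha-p(\theta_k)\le C\zeta_k$. The projection gives

$$\widehat g_r-\lambda_k\widehat g_p-(1+\lambda_k)v_k\in N_\Theta(\theta_k^+).$$

Consequently,

$$\operatorname{dist}\big(\nabla_\theta\mathcal L(\theta_k^+,\lambda_k),N_\Theta(\theta_k^+)\big)\le Ck^2\zeta_k,\qquad\sqrt{\lambda_k}\,|p(\theta_k^+)-\alpha|\le C\zeta_k. \tag{18}$$

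Projection is nonexpansive and $\operatorname{Res}$ is Lipschitz in $\theta$. Hence $\operatorname{Res}(\theta_k,\lambda_k)=O(k^2\zeta_k)$.

Apply (14) at level $-J_\infty$ to $f(\theta,\ell)=-\mathcal L(\theta,\ell^2)$ on $\Theta\times[-\bar\lambda,\bar\lambda]$. At the point $(\theta_k^+,\sqrt{\lambda_k})$, we have $f=-J(\theta_k)+O(\zeta_k)$, and (18) bounds the distance in (14) by $Ck^2\zeta_k$. Since $1/\omega>1$,

$$0\le J_\infty-J(\theta_k)\le C(k^2\zeta_k)^{1/\omega}+C\zeta_k=O(\zeta_k). \tag{19}$$

An accepted candidate would gain order $1/k$, so only finitely many are accepted. By (17) and (19), the path length within stage $k$ is then at most

$$\frac{4\{J_\infty-J(\theta_{k-1})\}}{k^2\zeta_k}=O(k^{-2}). \tag{20}$$

This is summable, so $\theta_k$ converges to a feasible $\theta^*$. Since the residual tends to zero, every limit point of $\lambda_k$ forms a KKT pair with $\theta^*$.

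If $\theta^*$ is interior, the multiplier is unique. It is zero when $p(\theta^*)<\alpha$, and otherwise $\nabla p(\theta^*)\ne0$ by Step 1. This proves (ii).

**Step 5: Rates and global optimality.** By (20), every late stage stays within distance $1/k$ of its starting point. It therefore uses at most two batches, counting the candidate's. Thus $4^k\le N_k=O(k^44^k)$, which gives $k=O(\log N_k)$ and $\zeta_k=O(N_k^{-1/2}\log^2N_k)$. Part (iii) follows from (19) and the residual bound.

Finally, suppose that $\mu$ has full support and some feasible point has return above $J_\infty$. By Step 1, the relatively open set $\{p<\alpha-c,\ J>J_\infty+c\}$ is nonempty for some $c>0$. Candidates fall in this set infinitely often, and at late stages each of them is accepted. This contradicts Step 4 and proves (iv). ∎
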